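\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\Hel}{D_{\mathrm H}^2}
\newcommand{\Reg}{\mathfrak{R}^\star}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Bandit Feedback Matches Foresight\\ for Long-Run Objectives and Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

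\begin{abstract}
We study adversarial bandits in which each action produces a vector of outcomes and the learner is judged on their running totals. We prove that, against comparators of path length $P$, a learner can match the guarantee of the best online algorithm that sees the outcomes of all actions \emph{before} each decision. This holds for every Lipschitz criterion, convex or not, and for every convex class of feedback models. The additive loss is, up to logarithmic factors, the minimax dynamic regret of the unconstrained scalar problem plus $\sqrt{PT}$. Neither the foresight value nor the regret term can be improved in general. The proof combines a black-box simulation of online algorithms with a lower bound on dynamic regret in terms of the decision--estimation coefficient. For $n$ arms the simulation runs in polynomial time and loses $\tilde O(\sqrt{n(1+P)T})$.
\end{abstract}

\section{Introduction}

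In a multi-armed bandit problem, a learner picks an action in each of $T$ rounds and sees the consequences of that action only. Often these consequences include energy, money or delay as well as a loss, and what matters is how the quantities accumulate over time.

\citet{sisalem} studies this problem with an adversarial constraint and a moving comparator. That paper gives $\tilde O(\sqrt{PT})$ dynamic regret and $\tilde O(\sqrt T)$ violation, where $P$ is the comparator's path length, and asks for extensions to structured problems such as combinatorial bandits. Its comparator must be feasible in every round, while the learner need only be feasible in the long run. If the comparator may also save in one period and spend in another, sublinear regret is impossible \citep{mty}.

This leaves a basic question: \emph{which guarantees on long-run totals can a bandit learner achieve?} There are two obstacles. The learner does not know the future, which is the subject of competitive analysis. It also does not know the present, which is the subject of bandit theory. Earlier work handles the two together, with a separate analysis for each objective. We show that they separate: up to logarithmic factors and a $\sqrt{PT}$ term,
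\[
\text{value under bandit feedback}\ \le\ \text{value with foresight}\ +\ \text{unconstrained dynamic regret}.
\]
Here \emph{foresight} means seeing all options of the current round before choosing one. Our contributions are as follows.
\begin{itemize}
\item We prove this inequality for every Lipschitz criterion of the learner's and the comparator's trajectories, and every convex class of feedback models (Theorem~\ref{thm:main}). It holds with high probability against adaptive adversaries. The number of constraints enters only through a logarithm.
\item We give a policy, \texttt{SHADOW}, that calls an arbitrary algorithm with foresight once per round and inherits its guarantees (Theorem~\ref{thm:sim}). It yields $\sqrt T$ rates for finitely many arms, for combinatorial bandits with aggregate feedback, and for convex bandits.
\item We bound dynamic regret from below by the decision--estimation coefficient, with no localization or tail condition (Theorem~\ref{thm:lower}). This makes the error of \texttt{SHADOW} near-optimal in each class whose dynamic regret is at least of order $\sqrt{PT}$.
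\item As an application, we attain the benchmark of \citet{mty} for long-run constraints at rate $\sqrt T$ under bandit feedback, given a known strictly feasible action (Corollary~\ref{cor:mty}).
\end{itemize}

Section~\ref{s:related} reviews earlier work and Section~\ref{s:problem} sets up the problem. Section~\ref{s:policy} presents the policy and the main results, and Section~\ref{s:analysis} analyzes them. Section~\ref{s:apps} gives applications and Section~\ref{s:conclusion} concludes. Proofs that are sketched in the text appear in full in the appendix.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{lllll}
\toprule
\textbf{Paper} & \textbf{Criterion} & \textbf{Comparator} & \textbf{Feedback} & \textbf{Additive term}\\
\midrule
\citet{frss} & scalar regret & fixed & any convex class & $T\dec_\gamma+\gamma\log n$\\
\citet{sisalem} & regret and violation & moving, feasible each round & $n$ arms & $\sqrt{PT}$\\
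\citet{bs} & response-based targets & response to the average & full information & $\sqrt T$\\
\citet{kp} & distance to a polytope & --- & partial monitoring & $T^{2/3}$\\
\citet{ks} & $\ell_p$ loads, knapsacks & fixed & $n$ arms & $\sqrt T$\\
\midrule
This paper & any Lipschitz criterion & moving & any convex class & $\Reg(P,T)+\sqrt{PT}$\\
\bottomrule
\end{tabular}}
\caption{Guarantees under adversarial outcomes, with logarithms and dimension factors mostly omitted. $\Reg(P,T)$ is the minimax dynamic regret of the unconstrained problem with the same feedback.}
\end{table}

\section{Related Work}\label{s:related}

\paragraph{Non-Stationary Bandits.}
\citet{auer} obtain $\tilde O(\sqrt{nST})$ regret against $S$ switches when $S$ is known. \citet{zhang} removes this knowledge for oblivious adversaries. It cannot be removed for adaptive adversaries \citep{mz}, which is our setting, so we tune to a given $P$.

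\paragraph{Bandits with Long-Run Constraints.}
For stochastic outcomes, optimism handles concave objectives and convex constraints \citep{ad}. For adversarial outcomes, competitive ratios are known for knapsacks \citep{isss}, $\ell_p$ norms \citep{ks}, symmetric norms \citep{kms} and general constraints \citep{bcc}. These works run a scalar learner on a Lagrangian or on the gradient of a chosen potential. The works on norms are closest to ours, since they carry particular online algorithms over to bandit feedback. We need no potential function and no knowledge of how the online algorithm works.

\paragraph{Approachability.}
\citet{mty} use the theory of \citet{blackwell} to attain a relaxed benchmark under full information, and \citet{bs} do so at rate $\sqrt T$. Under partial monitoring, the general rate for polytopes is $T^{2/3}$ \citep{kp}. The same rate appears in the reduction of \citet{niazadeh} from offline greedy algorithms to bandits. The idea of steering a real trajectory along a simulated one is the control with a guide of \citet{krasovskii}; see also \citet{vieille}.

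\paragraph{Complexity of Adversarial Decision Making.}
The information ratio \citep{rvr} and the decision--estimation coefficient \citep{fkqr} bound scalar regret through exploration by optimization \citep{ls,lg,frss}. Lemma~\ref{lem:cert} is a form of a result of \citet{frss}, reproved here for completeness. That paper and \citet{lattimore22} also give converses for static regret, under tail conditions or at the level of exponents. Our betting accounts follow defensive forecasting \citep{vovk}, and topping them up plays the role of fixed share \citep{hw}. The new ingredients are the construction of the menus, the division of one scalar bet among all coordinates, and the adversary behind Theorem~\ref{thm:lower}.

\section{Problem Statement}\label{s:problem}

There are $T\ge2$ rounds and a finite action set $\A=\{1,\dots,n\}$, with simplex $\Delta_n$. Functions on $\A$ extend linearly to $\Delta_n$.

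\paragraph{Feedback Models.}
Let $\mathcal O$ be a finite set of observations, and let $\ell:\mathcal O\to[0,1]$ give the loss contained in an observation. A \emph{model} $M$ assigns a distribution $M(a)$ on $\mathcal O$ to each action. Its mean loss is $f^M(a)=\E_{o\sim M(a)}\ell(o)$.

\begin{assumption}\label{asm:class}
The learner knows a compact convex class $\M$ of models.
\end{assumption}

Convexity says that the adversary may randomize. Bandit feedback on a convex class of loss functions is the case $\mathcal O=\{0,1\}$, $\ell(o)=o$. Larger sets $\mathcal O$ describe semi-bandit feedback, feedback graphs and other side observations.

\paragraph{Protocol.}
Outcomes are vectors in $[0,1]^m$. A set $\J\subseteq[m]\times\{+,-\}$ lists the \emph{directions} in which an error is harmful. A cost has sign $+$, a reward has sign $-$, and a quantity to be controlled from both sides has both. For $z\in[0,1]^m$ write
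\[
z^{(j,+)}=z_j,\qquad z^{(j,-)}=1-z_j .
\]
The direction opposite to $k$ is denoted $\bar k$.

In round $t$ the adversary, knowing the past, chooses mean outcomes $v_t:\A\to[0,1]^m$ and models $M_t^k\in\M$ with $f^{M^k_t}=v_t^k$ for $k\in\J$. At the same time the learner draws $a_t$. It receives an outcome $w_t\in[0,1]^m$ with mean $v_t(a_t)$, and it sees observations $o_t^k\sim M_t^k(a_t)$ with $\ell(o^k_t)=w^k_t$. The observations of one round may be arbitrarily dependent.

A learner with real-valued bandit feedback can round each coordinate to a random bit. Our upper bounds then hold for the unrounded outcomes too. Optionally, there is a \emph{known action} $a^0$, such as doing nothing, whose mean outcome is always a known vector $z^0$.

\paragraph{Comparator Sequences.}
A comparator is any $u=(u_1,\dots,u_T)\in\Delta_n^T$, possibly chosen in hindsight. Its path length is $P(u)=\sum_{t<T}\|u_{t+1}-u_t\|_1$. Capital letters denote trajectories of running totals:
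\[
W_t=\sum_{s\le t}w_s,\qquad V_t(u)=\sum_{s\le t}v_s(u_s),\qquad \|W\|=\max_t\|W_t\|_\infty .
\]
We write $W\preceq Z+\epsilon$ if $\sigma(W_{t,j}-Z_{t,j})\le\epsilon$ for all $t$ and all $(j,\sigma)\in\J$.

\paragraph{Performance Metrics.}
The learner wants a \emph{criterion} $\Gamma(W,V(u))$ to be small for every comparator.

\begin{assumption}\label{asm:crit}
For $\epsilon,\epsilon'\ge0$, if $W\preceq Z+\epsilon$ and $\|V-Y\|\le\epsilon'$, then $\Gamma(W,V)\le\Gamma(Z,Y)+\epsilon+\epsilon'$.
\end{assumption}

If $\J$ contains all directions, this says only that $\Gamma$ is $1$-Lipschitz in each argument. Regret is $W_T-V_T$. A cost with ratio $\alpha\ge1$ under a long-run budget $\beta$, with penalty $\Lambda$ on an overspending comparator, is
\[
\max\big\{W_{T,2}-\beta,\ W_{T,1}-\alpha V_{T,1}-\Lambda(V_{T,2}-\beta)_+\big\}/(\alpha+\Lambda).
\]
Norms of total loads, peak backlogs of queues and constraints on every prefix are also covered after scaling.

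\paragraph{The Game with Foresight.}
A \emph{menu} is a nonempty compact convex subset of $[0,1]^m$. It must contain $z^0$ if there is a known action. A \emph{planner} is a deterministic online algorithm that sees a menu $\Cm_t$ in round $t$ and then picks $z_t\in\Cm_t$. A \emph{selection} is any sequence $y_t\in\Cm_t$. The value with foresight is
\[
\Val_T(\Gamma)=\inf_{\text{planner}}\ \sup_{\Cm_1,\dots,\Cm_T}\ \sup_{y_t\in\Cm_t}\Gamma(Z,Y).
\]
This is competitive analysis of fractional online algorithms against the offline optimum. It involves no learning and does not depend on $\M$.

\paragraph{Unconstrained Dynamic Regret.}
For a single cost coordinate, define
\[
\Reg(P,T)=\inf_{\text{policy}}\ \sup_{\text{adversary}}\ \E\max_{u:P(u)\le P}\ \sum_{t=1}^T\big(v_t(a_t)-v_t(u_t)\big).
\]
This quantity is nonnegative. It involves no constraints and does not depend on $\Gamma$.

\paragraph{Fundamental Limits.}
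Both quantities must appear in a general bound. For $\Gamma=W_T-V_T$ we have $\Val_T(\Gamma)=0$, and the best expected value that a learner can guarantee is $\Reg(P,T)$. The foresight value is unavoidable for every criterion once there are enough arms and switches.

\begin{proposition}\label{prop:val}
Consider $n>N^m$ arms with arbitrary noiseless outcomes in $[0,1]^m$, and let $S$ divide $T$. For every criterion satisfying Assumption~\ref{asm:crit}, there is an adversary against which every policy surely has
\[
\max_{u:P(u)\le 2S}\Gamma(W,V(u))\ \ge\ \Val_T(\Gamma)-T\big(5\sqrt{m/S}+1/N\big).
\]
\end{proposition}
The proof is in Appendix~\ref{app:val}.

\section{\texttt{SHADOW} Policy}\label{s:policy}

The policy invents a sequence of menus and shows them to the planner. The menus must be small enough that the learner can keep up with the planner's choices. They must also be large enough to contain a selection that follows any slowly moving comparator. The difficulty is that the comparator's outcomes are mostly unobserved.

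\subsection{Exploration Certificates}

The policy uses the feedback structure only through the following scalar object.

\begin{definition}\label{def:cert}
Let $\eta\in(0,\frac12]$ and $\kappa\ge0$. An $(\eta,\kappa)$-\emph{certificate} for $q\in\Delta_n$ is a distribution $x\in\Delta_n$ together with multipliers $K_i(a,o)>0$, $i\in\A$, such that $\sum_iq_iK_i(a,o)=1$ whenever $x_a>0$, and
\begin{equation}\label{eq:cert}
\E_{a\sim x,\ o\sim M(a)}\big[1/K_i(a,o)\big]\le 1+\eta\big(\kappa+f^M(i)-f^M(x)\big)\qquad\text{for all }M\in\M,\ i\in\A .
\end{equation}
\end{definition}

One can read this as a betting pool in which a fraction $q_i$ is staked on action $i$. The multipliers redistribute the pool. A stake on $i$ tends to grow when $i$ is better than the learner's distribution $x$.

Let $\Hel(p,p')=\sum_o(\sqrt{p(o)}-\sqrt{p'(o)})^2$. For a finitely supported distribution $\mu$ on $\M$ with mean model $M_\mu$, put
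\[
g_\mu(a)=\E_{M\sim\mu}\big[f^M(a)-\min_i f^M(i)\big],\qquad I_\mu(a)=\E_{M\sim\mu}\Hel\big(M(a),M_\mu(a)\big).
\]
We use the Bayesian form of the decision--estimation coefficient,
\[
\dec_\gamma=\sup_\mu\min_{a\in\A}\big\{g_\mu(a)-\gamma I_\mu(a)\big\}\ \ge0 .
\]
Lemma~\ref{lem:cert} below shows that certificates exist whenever $\kappa>\dec_{1/(4\eta)}$.

\subsection{Menus and Accounts}

Algorithm~\ref{alg} keeps two kinds of accounts. The account $A_k$ grows when the learner falls behind the planner in direction $k$. The account $B_{k,i}$ grows when a forecast $h_{k,i}$ overstates the true value $v^k_t(i)$. Forecasts are capped by known upper bounds $b_{k,i}\ge v_t^k(i)$. We set $b_{k,i}=1$, except that $b_{k,a^0}=(z^0)^k$.

\begin{algorithm}[t]
\caption{\texttt{SHADOW}}\label{alg}
\begin{algorithmic}[1]
\Require a planner, and an $(\eta,\kappa)$-certificate for each $q\in\Delta_n$
\State $A_k\gets1$ and $B_{k,i}\gets1$ for all $k\in\J$, $i\in\A$
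\For{$t=1,\dots,T$}
\State $\lambda_k\gets(A_k-A_{\bar k})_+$, where $A_{\bar k}=0$ if $\bar k\notin\J$ \Comment{prices}
\State Find a saddle point $(h,q)$ of $\displaystyle\min_{0\le h\le b}\ \max_{q\in\Delta_n}\ \sum_{k,i}(B_{k,i}-q_i\lambda_k)h_{k,i}$, and set $c\gets\min_i\sum_k\lambda_kh_{k,i}$
\State Show the planner $\Cm_t=\{z\in[0,1]^m:\sum_k\lambda_kz^k\ge c\}$ and receive $z_t\in\Cm_t$
\State Take the certificate $(x_t,K)$ for $q$, play $a_t\sim x_t$, and set $K^k_i\gets K_i(a_t,o_t^k)$
\State $s_{k,i}\gets\min\{q_i\lambda_k,B_{k,i}\}$ and $r_{k,i}\gets q_i\lambda_k-s_{k,i}$ \Comment{stakes}
\State $B'_{k,i}\gets B_{k,i}+\frac12s_{k,i}(K_i^k-1)+\frac\eta2\big(B_{k,i}h_{k,i}-s_{k,i}w_t^k\big)$
\State $A'_k\gets A_k+\frac12\sum_ir_{k,i}(K_i^k-1)+\frac\eta2\big(A_k(w_t^k-z_t^k)+\sum_ir_{k,i}(b_{k,i}-w_t^k)\big)$
\State $A_k\gets A'_k+1$ and $B_{k,i}\gets B'_{k,i}+1$
\EndFor
\end{algorithmic}
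\end{algorithm}

Different directions would like to explore different actions, but only one action can be played. Lines 4 and 7 resolve this conflict. Every direction uses a pool with the same proportions $q$, so one certificate serves them all. The account $B_{k,i}$ supplies as much of the stake $q_i\lambda_k$ as it can, and $A_k$ supplies the rest. The saddle point in line 4 ensures that the total of all accounts cannot increase in lines 8 and 9.

\subsection{Main Results}

Fix $\delta\in(0,1)$ and let $L=\ln(8mnT/\delta)$.

\begin{theorem}[Bandit feedback matches foresight]\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{asm:class} and~\ref{asm:crit} hold, and let $16\ln T\le P\le2T$. Then there is a policy such that, against every adversary, with probability at least $1-\delta$,
\[
\max_{u:P(u)\le P}\Gamma\big(W,V(u)\big)\ \le\ \Val_T(\Gamma)+C\,L\ln T\,\big(\Reg(P,T)+\sqrt{PT}\big).
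\]
\end{theorem}

The policy is Algorithm~\ref{alg}. Its underlying guarantee mentions no criterion and covers all path lengths at once.

\begin{theorem}[Simulation]\label{thm:sim}
Let
\[
\eps(P)=(\kappa+3\eta)T+5(1+P)L/\eta .
\]
For every planner and every adversary, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies both of the following.
\begin{enumerate}
\item[(a)] The learner keeps up with the planner: $W\preceq Z+\eps(0)$.
\item[(b)] For every comparator $u$ there is a selection $y_t\in\Cm_t$ with $\|Y-V(u)\|\le\eps(P(u))$.
\end{enumerate}
The same holds if the planner is also shown the forecasts $h$.
\end{theorem}

\paragraph{Instantiations.}
Tuning $\eta$ gives the following errors. When the best $\eta$ exceeds $\frac12$, the stated bound is at least of order $T$ and holds trivially.
\begin{itemize}
\item \emph{Finitely many arms.} Lemma~\ref{lem:cert} gives a closed-form certificate with $\kappa=\eta n$, so the error is $O(\sqrt{n(1+P)TL})$. A round costs one linear program with $O(mn)$ variables and one call to the planner.
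\item \emph{Linear and combinatorial bandits.} Suppose the functions $f^M$ lie in a linear space of dimension $d$. The linear information-ratio bound of \citet{rvr}, together with $(f^M(a)-f^{M'}(a))^2\le\Hel(M(a),M'(a))$, gives $\dec_\gamma\le d/(4\gamma)$. The error is $O(\sqrt{d(1+P)TL})$, using only the aggregate outcome of the chosen action.
\item \emph{Convex bandits.} Consider $1$-Lipschitz convex functions from the unit ball of $\mathbb R^d$ to $[0,1]$. With squared error in place of $\Hel$, the coefficient is at most $d^4\,\mathrm{polylog}(d,\gamma)/\gamma$ \citep{lattimore20,fkqr}. Passing to a $T^{-2}$-net adds $O(1/T)$ for $\gamma\le T$. For convex costs and concave rewards, the error is $\tilde O(d^{2.5}\sqrt{(1+P)T})$. Here $P$ is at most twice the number of switches when the comparator is a sequence of points.
\end{itemize}

\section{Formal Analysis of the Guarantees}\label{s:analysis}

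\subsection{Supporting Lemmas}

Let $\E_t$ denote expectation given the past and the adversary's choice for round $t$. Write $h_t^k(u)=\sum_iu_ih_{k,i}$ for the forecasts of round $t$, and set $h^k_t=0$ for $k\notin\J$. The first two lemmas show that the algorithm is well defined.

\begin{lemma}\label{lem:cert}
If $\kappa>\dec_{1/(4\eta)}$, then every $q\in\Delta_n$ has an $(\eta,\kappa)$-certificate. In every class, each $q$ also has a closed-form $(\eta,\eta n)$-certificate with $x=q$.
\end{lemma}
\begin{proof}[Proof sketch]
By the minimax theorem, it suffices to treat a known prior over the pair $(M,i)$. The best multipliers for that prior leave a Hellinger affinity, which $\dec_\gamma$ controls.
\end{proof}
See Appendix~\ref{app:cert} for the full proof.

\begin{lemma}\label{lem:menu}
In each round,
\begin{equation}\label{eq:dual}
\sum_{k,i}B_{k,i}h_{k,i}+\sum_{k,i}r_{k,i}b_{k,i}=c .
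\end{equation}
For each $u\in\Delta_n$, the box $Q_t(u)=\prod_j\big[h_t^{(j,+)}(u),\,1-h_t^{(j,-)}(u)\big]$ is nonempty and lies in $\Cm_t$. If there is a known action, then $z^0\in\Cm_t$.
\end{lemma}
\begin{proof}[Proof sketch]
Evaluate the saddle value from both sides. Of two opposite directions, at most one has a nonzero forecast.
\end{proof}
See Appendix~\ref{app:accounts} for the full proof.

The \emph{growth factor} $F_t$ of an account is $B'_{k,i}/B_{k,i}$ or $A'_k/A_k$. Its \emph{error} is
\[
\xi_t=h_t^k(i)-v_t^k(i)\ \text{ for }B_{k,i},\qquad \xi_t=v_t^k(x_t)-z_t^k\ \text{ for }A_k .
\]

\begin{lemma}\label{lem:wealth}
Lines 8 and 9 never increase the sum of all accounts. Each account has $F_t>0$ and
\[
\E_t[1/F_t]\le1-\tfrac\eta2(\xi_t-\kappa-2\eta).
\]
\end{lemma}
\begin{proof}[Proof sketch]
The terms containing $K$ cancel within each pool, and the remaining terms are controlled by~\eqref{eq:dual}. The second claim follows from~\eqref{eq:cert} and the convexity of $1/x$.
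\end{proof}
See Appendix~\ref{app:accounts} for the full proof.

\begin{lemma}\label{lem:interval}
With probability at least $1-\delta/2$, every account and every interval $I\subseteq[T]$ satisfy
\[
\sum_{t\in I}\xi_t\le(\kappa+2\eta)|I|+4L/\eta .
\]
\end{lemma}
\begin{proof}[Proof sketch]
An account with a large cumulative error would grow exponentially, but the total grows at most linearly.
\end{proof}
See Appendix~\ref{app:accounts} for the full proof.

\begin{lemma}\label{lem:track}
Let $\underline y_t\le\overline y_t$ and $d_t$ be real numbers, and let $\epsilon\ge0$. Suppose that $\sum_{t\in I}(\underline y_t-d_t)\le\epsilon$ and $\sum_{t\in I}(d_t-\overline y_t)\le\epsilon$ for every interval $I$. Let $y_t$ be the point of $[\underline y_t,\overline y_t]$ nearest to $d_t-e_{t-1}$, where $e_t=\sum_{s\le t}(y_s-d_s)$. Then $|e_t|\le\epsilon$ for all $t$.
\end{lemma}
\begin{proof}
If $e_s>0$, then $y_s>d_s-e_{s-1}$, so $y_s=\underline y_s$. Given $e_t>0$, let $t_0\ge0$ be the last time before $t$ with $e_{t_0}\le0$. Then $e_t\le\sum_{s=t_0+1}^t(\underline y_s-d_s)\le\epsilon$. The case $e_t<0$ is symmetric.
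\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

\begin{proof}
The variable $w_t^k\in[0,1]$ has conditional mean $v_t^k(x_t)$. By the maximal Azuma--Hoeffding inequality, with probability at least $1-2me^{-L}\ge1-\delta/2$,
\[
\sum_{s\le t}\big(w_s^k-v_s^k(x_s)\big)\le\sqrt{TL/2}\le\eta T+L/\eta\qquad\text{for all }t\text{ and }k\in\J .
\]
This step applies equally to unrounded outcomes. Adding the bound of Lemma~\ref{lem:interval} for $A_k$ gives (a).

For (b), fix $u$, a direction $k\in\J$ and an interval $I$ starting at $t_0$. For $\theta\in(0,1)$, split the set $\{t\in I:u_{t,i}>\theta\}$ into $N_i(\theta)$ maximal intervals. Counting their starting points gives
\[
\sum_i\int_0^1N_i(\theta)\,d\theta=\sum_i\Big(u_{t_0,i}+\sum_{t\in I,\ t>t_0}(u_{t,i}-u_{t-1,i})_+\Big)\le1+P(u).
\]
Apply Lemma~\ref{lem:interval} to $B_{k,i}$ on each of these intervals, integrate over $\theta$, and sum over $i$. We obtain
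\[
\sum_{t\in I}\big(h_t^k(u_t)-v_t^k(u_t)\big)\le(\kappa+2\eta)|I|+4(1+P(u))L/\eta\le\eps(P(u)).
\]
For $k\notin\J$ the same bound is trivial. Thus, in each coordinate $j$, Lemma~\ref{lem:track} applies to the sides of the boxes $Q_t(u_t)$ with $d_t=v_{t,j}(u_t)$. It yields points $y_t\in Q_t(u_t)$ with $\|Y-V(u)\|\le\eps(P(u))$. These points lie in $\Cm_t$ by Lemma~\ref{lem:menu}.

The argument uses only that $z_t\in\Cm_t$ is determined before $a_t$ is drawn. This proves the last sentence of the theorem.
\end{proof}

\subsection{A Matching Lower Bound and Proof of Theorem~\ref{thm:main}}

It remains to compare $\dec_\gamma$ with dynamic regret.

\begin{theorem}\label{thm:lower}
For every $\gamma>0$ and every $P\ge16\ln T$,
\[
\Reg(P,T)\ \ge\ \frac13\min\Big\{T\dec_\gamma,\ \frac{\gamma P}{1296\ln T}\Big\}-2 .
\]
\end{theorem}
\begin{proof}[Proof sketch]
The adversary draws a model from a hard prior. It changes the model just often enough to keep the learner's posterior within a factor $3$ of the prior at every point. Each round then costs a constant fraction of the prior regret. A potential argument shows that the expected number of changes is at most a constant times the information that the learner collects.
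\end{proof}
See Appendix~\ref{app:lower} for the full proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $R=\Reg(P,T)$ and choose
\[
\gamma=\max\big\{4000(R+2)\ln T/P,\ \sqrt{T/P}\big\},\qquad\eta=1/(4\gamma),\qquad\kappa=\dec_\gamma+\eta .
\]
Since $P\le2T$, we have $\eta\le\frac12$. Lemma~\ref{lem:cert} supplies the certificates. Since $\gamma P/(1296\ln T)>3(R+2)$, Theorem~\ref{thm:lower} forces $T\dec_\gamma\le3(R+2)$. Hence
\[
\eps(P)=T\dec_\gamma+T/\gamma+20\gamma(1+P)L=O\big(L\ln T\,(R+\sqrt{PT})\big).
\]
Run Algorithm~\ref{alg} with a planner that guarantees $\Val_T(\Gamma)+1$. On the event of Theorem~\ref{thm:sim}, take any $u$ with $P(u)\le P$ and its selection $Y$. Assumption~\ref{asm:crit} gives
\[
\Gamma(W,V(u))\le\Gamma(Z,Y)+2\eps(P)\le\Val_T(\Gamma)+1+2\eps(P).\qedhere
\]
\end{proof}

\section{Applications}\label{s:apps}

\paragraph{Competitive Ratios Are Preserved.}
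The next statement follows directly from Theorem~\ref{thm:sim}. The version for maximization is analogous.

\begin{corollary}\label{cor:ratio}
Let the objective $\Phi$ satisfy $\Phi(W)\le\Phi(Z)+\epsilon$ whenever $\epsilon\ge0$ and $W\preceq Z+\epsilon$. Suppose a planner guarantees $\Phi(Z)\le\alpha\Phi(Y)+\beta$ for all selections, where $\alpha\ge0$. Then, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Phi(W)\le\alpha\,\Phi(V(u))+\beta+(1+\alpha)\,\eps(P(u))\qquad\text{for all }u .
\]
\end{corollary}

For example, consider vector costs under any monotone norm. The best ratio for fractional online generalized load balancing is attainable under each kind of feedback in Section~\ref{s:policy}, against moving comparators. The transfers of \citet{ks} and \citet{kms} require a smooth approximation of the norm with stable gradients.

For a non-monotone example, let $m=1$ with both directions, and let $\Phi(W)=\max_t|W_t-\sum_{s\le t}d_s|$. This is the largest deviation from a known delivery schedule $(d_t)$. The rule in Lemma~\ref{lem:track} is a $2$-competitive planner, so the ratio $2$ carries over.

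\paragraph{A Fixed Number of Arms.}
Proposition~\ref{prop:val} needs many arms. For monotone criteria we can compare the two feedback models at any fixed $n$. Let all coordinates be noiseless costs. Let $\Gamma(W,V(1),\dots,V(n))$ be nondecreasing in $W$ and nonincreasing in the trajectories of the arms. Assume it is $1$-Lipschitz, in the maximum norm, in each of these two groups of arguments. Let $\Val_T^n$ be the value of the game in which the player sees the matrix $v_t$ and then picks a mixture of its $n$ columns.

\begin{corollary}\label{cor:fixed}
The minimax expected value of $\Gamma$ under bandit feedback lies between $\Val^n_T$ and $\Val^n_T+O(\sqrt{nT\log(mnT)})$.
\end{corollary}
\begin{proof}
The game with foresight has a value by backward induction. An adversary's strategy for it works against bandit policies too, which gives the lower bound.

For the upper bound, show a near-optimal player the matrix $h$ in each round. Its columns lie in $\Cm_t$, so their mixtures do too. Theorem~\ref{thm:sim}(a) bounds $W$ by the player's totals plus $\eps(0)$. Lemma~\ref{lem:interval} bounds the running totals of column $i$ by $V(i)+\eps(0)$. So $\Gamma$ exceeds the player's guarantee by at most $2\eps(0)$. On the failure event the excess is at most $2T$. Take $\delta=1/T$.
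\end{proof}

\paragraph{Constraints That Bind Only in the Long Run.}
We return to the $n$-armed problem of the introduction. Coordinate $1$ is the loss, and each coordinate $j\ge2$ should average at most $\beta_j$. The known action has $z^0_j\le\beta_j-\rho$ for all $j\ge2$, where $\rho\in(0,1]$. For an outcome matrix $v$ with $v(a^0)=z^0$, let
\[
\OPT(v)=\min\{v_1(x):x\in\Delta_n,\ v_j(x)\le\beta_j\text{ for all }j\ge2\}.
\]
Let $\overline{\OPT}$ be the least concave majorant of $\OPT$ on the set of such matrices, and let $\bar v=\frac1T\sum_tv_t$. \citet{mty} show that $\OPT(\bar v)$ is unattainable in general, and that its envelope is attainable under full information.

\begin{corollary}\label{cor:mty}
A polynomial-time policy with bandit feedback satisfies, with probability at least $1-\delta$,
\[
W_{T,1}\le T\,\overline{\OPT}(\bar v)+O\Big(\frac{mn}{\rho}\sqrt{nTL}\Big),\qquad W_{t,j}\le\beta_jt+O(\sqrt{nTL})\quad\text{for all $t$ and $j\ge2$}.
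\]
\end{corollary}
\begin{proof}
Let the planner minimize $z_1$ over the points of $\Cm_t$ with $z_j\le\beta_j$ for all $j\ge2$. The point $z^0$ is one of them. Theorem~\ref{thm:sim}(a) gives the bound on the constraints.

For each arm $i\ne a^0$, let $y_t(i)$ be the selection from Theorem~\ref{thm:sim}(b), and put $y_t(a^0)=z^0$. Since $\Cm_t$ is convex, $z_{t,1}\le\OPT(y_t)$. By changing entries within $[0,1]$ by at most $mn\,\eps(0)$ in total, we obtain matrices $y'_t$ whose average is exactly $\bar v$.

A change of at most $\epsilon$ in each entry changes $\OPT$ by at most $(1+1/\rho)\epsilon$, because giving weight $\min\{1,\epsilon/\rho\}$ to $a^0$ restores feasibility. Therefore
\[
Z_{T,1}\le\sum_t\OPT(y_t')+\frac{2mn\,\eps(0)}{\rho}\le T\,\overline{\OPT}(\bar v)+\frac{2mn\,\eps(0)}{\rho}.
\]
Finally, $W_{T,1}\le Z_{T,1}+\eps(0)$.
\end{proof}

\section{Conclusion}\label{s:conclusion}

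Learning under adversarial long-run objectives splits into two problems that can be studied separately. One is an online problem with no learning, and the other is a bandit problem with no constraints. Their guarantees add.

Several questions remain. The factor $L$ contains $\log n$, which can be as large as the dimension in combinatorial problems, and our policy is not efficient when $n$ is exponential. Criteria must be Lipschitz in the running totals, which excludes switching costs and conditions such as feasibility in every round. Finally, we do not know whether the adaptation to unknown $P$ achieved by \citet{zhang} against oblivious adversaries extends to every criterion.

\begin{thebibliography}{99}\small
\bibitem[Agrawal and Devanur(2014)]{ad} S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. \emph{EC}, 2014.
\bibitem[Auer et al.(2002)]{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
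\bibitem[Bernasconi et al.(2025)]{bcc} M. Bernasconi, M. Castiglioni and A. Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. \emph{ICML}, 2025.
\bibitem[Bernstein and Shimkin(2015)]{bs} A. Bernstein and N. Shimkin. Response-based approachability with applications to generalized no-regret problems. \emph{JMLR}, 2015.
\bibitem[Blackwell(1956)]{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem[Foster et al.(2021)]{fkqr} D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Foster et al.(2022)]{frss} D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem[Herbster and Warmuth(1998)]{hw} M. Herbster and M. Warmuth. Tracking the best expert. \emph{Machine Learning}, 1998.
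\bibitem[Immorlica et al.(2019)]{isss} N. Immorlica, K. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. \emph{FOCS}, 2019.
\bibitem[Kesselheim et al.(2023)]{kms} T. Kesselheim, M. Molinaro and S. Singla. Online and bandit algorithms beyond $\ell_p$ norms. \emph{SODA}, 2023.
\bibitem[Kesselheim and Singla(2020)]{ks} T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. \emph{COLT}, 2020.
\bibitem[Krasovskii and Subbotin(1988)]{krasovskii} N. Krasovskii and A. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem[Kwon and Perchet(2017)]{kp} J. Kwon and V. Perchet. Online learning and Blackwell approachability with partial monitoring: optimal convergence rates. \emph{AISTATS}, 2017.
\bibitem[Lattimore(2020)]{lattimore20} T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. \emph{Math. Stat. Learn.}, 2020.
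\bibitem[Lattimore(2022)]{lattimore22} T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. \emph{COLT}, 2022.
\bibitem[Lattimore and Gy\"orgy(2021)]{lg} T. Lattimore and A. Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls} T. Lattimore and C. Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.
\bibitem[Mannor et al.(2009)]{mty} S. Mannor, J. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. \emph{JMLR}, 2009.
\bibitem[Marinov and Zimmert(2021)]{mz} T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem[Niazadeh et al.(2021)]{niazadeh} R. Niazadeh, N. Golrezaei, J. Wang, F. Susan and A. Badanidiyuru. Online learning via offline greedy algorithms: applications in market design and optimization. arXiv:2102.11050, 2021.
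\bibitem[Russo and Van Roy(2016)]{rvr} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem[Si Salem(2026)]{sisalem} T. Si Salem. Bandits in flux: adversarial constraints in dynamic environments. arXiv:2601.19867, 2026.
\bibitem[Vieille(1992)]{vieille} N. Vieille. Weak approachability. \emph{Math. Oper. Res.}, 1992.
\bibitem[Vovk et al.(2005)]{vovk} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem[Zhang(2026)]{zhang} M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bfseries Technical Appendix}\end{center}

Appendix~\ref{app:cert} constructs the certificates and Appendix~\ref{app:accounts} analyzes the accounts. Appendices~\ref{app:lower} and~\ref{app:val} prove the two lower bounds.

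\section{Existence of Certificates (Lemma~\ref{lem:cert})}\label{app:cert}

\subsection{General Classes}
Fix $q$ and substitute $G_i(a,o)=x_aK_i(a,o)$. The set
\[
\mathcal X=\Big\{(x,G):\ x\in\Delta_n,\ x>0,\ G>0,\ \sum_iq_iG_i(a,o)=x_a\text{ for all }a,o\Big\}
\]
is convex. The set $\mathcal Y=\{(\mu_i,\mu_iM_i)_{i\in\A}:\mu\in\Delta_n,\ M_i\in\M\}$ is compact and convex. Consider
\[
\Lambda=\sum_i\mu_i\Big[f^{M_i}(x)-f^{M_i}(i)+\frac1\eta\Big(\sum_{a,o}M_i(o\mid a)\frac{x_a^2}{G_i(a,o)}-1\Big)\Big].
\]
This function is continuous and convex on $\mathcal X$, and linear on $\mathcal Y$. By Sion's minimax theorem, $\inf_{\mathcal X}\max_{\mathcal Y}\Lambda=\max_{\mathcal Y}\inf_{\mathcal X}\Lambda$. A point of $\mathcal X$ with $\max_{\mathcal Y}\Lambda\le\kappa$ is a certificate. So it suffices to show that $\inf_{\mathcal X}\Lambda\le\dec_{1/(4\eta)}$ at each point of $\mathcal Y$.

Fix such a point, and view $\mu$ as a distribution on the models $M_i$. For a pair $(a,o)$, let $\pi_i=\mu_iM_i(o\mid a)$. Take $K_i(a,o)$ proportional to $\sqrt{(\pi_i+\zeta)/(q_i+\zeta)}$ with $\zeta>0$, normalized so that $\sum_iq_iK_i=1$. Then
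\[
\sum_i\frac{\pi_i}{K_i}\le\Big(\sum_i\sqrt{(q_i+\zeta)(\pi_i+\zeta)}\Big)^2\ \xrightarrow{\ \zeta\to0\ }\ \Big(\sum_i\sqrt{q_i\pi_i}\Big)^2\le\sqrt{M_\mu(o\mid a)}\,\sum_i\sqrt{q_i\pi_i},
\]
where the last step is Cauchy--Schwarz. Let $\alpha_i=1-\frac12\Hel(M_i(a),M_\mu(a))\in[0,1]$. Summing the right-hand side over $o$ gives
\[
\sum_i\sqrt{q_i\mu_i}\,\alpha_i\le\frac12+\frac12\sum_i\mu_i\alpha_i^2\le1-\frac14I_\mu(a).
\]
Hence, for every $x>0$,
\[
\inf_G\Lambda\le\sum_ax_a\Big(g_\mu(a)-\frac{I_\mu(a)}{4\eta}\Big).
\]
Letting $x$ approach the best vertex completes the proof.

\subsection{The Closed Form}
Let $x=q$. When $a$ is played, put $\hat\ell_a=\ell(o)/q_a$, and put $\hat\ell_i=0$ for $i\ne a$. Define
\[
N=\sum_i\frac{q_i}{1+\eta\hat\ell_i},\qquad K_i=\frac1{N(1+\eta\hat\ell_i)} .
\]
Then $\sum_iq_iK_i=1$ and $N\le1$. Since $1/(1+y)\le1-y+y^2$ for $y\ge0$, we also have $N\le1-\eta\ell(o)+\eta^2/q_a$. Therefore
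\[
1/K_i\le1-\eta\ell(o)+\eta^2/q_a+\eta\hat\ell_i .
\]
Taking expectations and using $\E\hat\ell_i\le f^M(i)$ gives~\eqref{eq:cert} with $\kappa=\eta n$. \qed

\section{Analysis of the Accounts}\label{app:accounts}

We prove Lemmas~\ref{lem:menu} and~\ref{lem:wealth} for a round that starts with all accounts at least $1$. Since $F_t>0$, line 10 restores this property for the next round.

\subsection{Proof of Lemma~\ref{lem:menu}}
Maximizing over $q$ at the saddle point shows that the saddle value is $\sum_{k,i}B_{k,i}h_{k,i}-c$. Minimizing over $h$ shows that it is
\[
-\sum_{k,i}(q_i\lambda_k-B_{k,i})_+\,b_{k,i}=-\sum_{k,i}r_{k,i}b_{k,i}.
\]
This proves~\eqref{eq:dual}.

If $\lambda_k=0$, the coefficient of $h_{k,i}$ is $B_{k,i}>0$, so $h_{k,i}=0$ for all $i$. Two opposite directions cannot both have positive prices. Hence each side of $Q_t(u)$ is a nonempty subinterval of $[0,1]$. Any $y\in Q_t(u)$ has $y^k\ge h_t^k(u)$ for all $k$, so
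\[
\sum_k\lambda_ky^k\ge\sum_iu_i\sum_k\lambda_kh_{k,i}\ge c .
\]
Finally, $(z^0)^k=b_{k,a^0}\ge h_{k,a^0}$ for $k\in\J$, so $z^0\in Q_t(a^0)\subseteq\Cm_t$. \qed

\subsection{Proof of Lemma~\ref{lem:wealth}}
We drop the index $t$.

\paragraph{The total.}
Since $s_{k,i}+r_{k,i}=q_i\lambda_k$, the terms containing $K^k$ sum to $\frac12\lambda_k\sum_iq_i(K^k_i-1)=0$. For opposite directions in $\J$, we have $w^{\bar k}-z^{\bar k}=-(w^k-z^k)$ and $\lambda_k-\lambda_{\bar k}=A_k-A_{\bar k}$. Hence $\sum_kA_k(w^k-z^k)=\sum_k\lambda_k(w^k-z^k)$. The total therefore changes by $\eta/2$ times
\[
\sum_{k,i}B_{k,i}h_{k,i}+\sum_{k,i}r_{k,i}b_{k,i}-\sum_k\lambda_kw^k+\sum_k\lambda_k(w^k-z^k)=c-\sum_k\lambda_kz^k\le0 .
\]
Here we used~\eqref{eq:dual} and $z\in\Cm_t$.

\paragraph{A single account.}
Every growth factor has the form
\[
F=\tfrac12X+\tfrac12(1+\eta U),\qquad X=1-\sum_i\theta_i+\sum_i\theta_iK_i^k,
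\]
with the following choices.
\begin{itemize}
\item For $B_{k,i}$, the only nonzero weight is $\theta_i=s_{k,i}/B_{k,i}\le1$, and $U=h_{k,i}-\theta_iw^k$.
\item For $A_k$, we have $\theta_i=r_{k,i}/A_k$, so $\sum_i\theta_i\le\lambda_k/A_k\le1$. Here $U=(1-\sum_i\theta_i)w^k+\sum_i\theta_ib_{k,i}-z^k$.
\end{itemize}
In both cases $X>0$ and $|U|\le1$, so $F>0$. We use the convexity of $1/x$ and the bound $1/(1+y)\le1-y+2y^2$ for $|y|\le\frac12$. They give
\[
\frac1F\le\frac12\Big(1-\sum_i\theta_i+\sum_i\frac{\theta_i}{K^k_i}\Big)+\frac12\big(1-\eta U+2\eta^2\big).
\]
Write $f=v^k$, so that $\E_tw^k=f(x)$. By~\eqref{eq:cert},
\[
\E_t[1/F]\le1+\frac\eta2\Big(\kappa+2\eta+\underbrace{\sum_i\theta_i\big(f(i)-f(x)\big)-\E_tU}_{=:D}\Big).
\]
For $B_{k,i}$ we have $D=\theta_if(i)-h_{k,i}\le-\xi$. For $A_k$ we have $D=\sum_i\theta_i(f(i)-b_{k,i})-f(x)+z^k\le-\xi$. \qed

\subsection{Proof of Lemma~\ref{lem:interval}}
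There are at most $2m(n+1)\le4mn$ accounts. By Lemma~\ref{lem:wealth}, their total after line 9 never exceeds $4mnT\le e^L$. Each account starts each round at $1$ or more. Hence $\prod_{t\in I}F_t\le e^L$ for every interval $I$.

Fix an account and a starting round $t_0$. The error $\xi_t$ is determined before $a_t$ is drawn. By Lemma~\ref{lem:wealth} and $1-y\le e^{-y}$, the process
\[
\prod_{s=t_0}^tF_s^{-1}\exp\Big(\frac\eta2(\xi_s-\kappa-2\eta)\Big)
\]
is a nonnegative supermartingale starting from $1$. By Ville's inequality, it stays below $e^L$ with probability at least $1-e^{-L}$. On this event, $\frac\eta2\sum_{s=t_0}^t(\xi_s-\kappa-2\eta)\le2L$ for all $t$. A union bound over at most $4mnT$ pairs of an account and a starting round gives failure probability at most $\delta/2$. \qed

\section{The Dynamic Regret Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

We may assume $\dec_\gamma>0$. Fix $\Delta\in(0,\dec_\gamma)$ and a finitely supported $\mu$ with
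\begin{equation}\label{eq:witness}
g_\mu(a)\ge\Delta+\gamma I_\mu(a)\qquad\text{for all }a .
\end{equation}
Let $\pi=2\ln T/P\le\frac18$. All densities below are taken with respect to $\mu$.

\subsection{The Adversary}
The adversary draws $M_1\sim\mu$ and starts in an \emph{active} state. Once it is \emph{frozen}, it keeps its current model forever. Let $p_t$ be the density of $M_t$ given the earlier actions and observations, and given that the adversary is active in round $t$. Then $p_1\equiv1$. We maintain $\frac13\le p_t\le3$.

Consider an active round with $p=p_t$, action $a$ and observation $o$. Given the history, the learner's action is independent of the adversary's state. So $o$ has law $\tilde M(a)$, where $\tilde M=\E_{M\sim\mu}[p(M)M]$. Bayes' rule gives the density
\[
p'(M)=p(M)\,M(o\mid a)/\tilde M(o\mid a).
\]
Let $\tilde p$ be $p'+\theta$ clipped to $[\frac12,2]$, where the constant $\theta$ is chosen so that $\E_\mu\tilde p=1$.

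The adversary uses a maximal coupling of $p'$ and $\tilde p$ to propose its next model. It thus proposes a change with probability $\tau_t=\frac12\E_\mu|p'-\tilde p|$. If a change is proposed, the adversary freezes with probability $\pi$, and otherwise makes the change. Conditionally on staying active, the new density is
\[
p_{t+1}=\frac{\tilde p-\pi(\tilde p-p')_+}{1-\pi\tau_t}\in\Big[\frac7{16},\frac{16}7\Big]\subset\Big[\frac13,3\Big].
\]
This density arises from $\tilde p$ by conditioning on an event of probability $1-\pi\tau_t$. Therefore
\begin{equation}\label{eq:cond}
\E_\mu|p_{t+1}-\tilde p|\le2\pi\tau_t\le\tau_t/4 .
\end{equation}

\subsection{Counting the Changes}
Let $\psi(y)=(y-1)^2$ on $[0,2]$ and $\psi(y)=2y-3$ for $y\ge2$. This function is convex and nonnegative. Its derivative is $2$-Lipschitz and takes values in $[-2,2]$. Put $\Psi(p)=\E_\mu\psi(p)$.

\paragraph{An observation raises $\Psi$ by little.}
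For $0<y\le3$ and $y'\ge0$,
\[
\psi(y')-\psi(y)-\psi'(y)(y'-y)\le\min\{(y'-y)^2,\ 4|y'-y|\}\le27\big(\sqrt{y'}-\sqrt y\big)^2 .
\]
For the last step, use the first term of the minimum when $y'\le4y$ and the second otherwise. We have $\E_op'=p$ and $\E_o(\sqrt{p'}-\sqrt p)^2=p\,\Hel(M(a),\tilde M(a))$. The triangle inequality and the convexity of $\Hel$ give
\[
\E_\mu\big[p\,\Hel(M(a),\tilde M(a))\big]\le4\,\E_\mu\big[p\,\Hel(M(a),M_\mu(a))\big]\le12I_\mu(a).
\]
Hence $\E_o\Psi(p')\le\Psi(p)+324\,I_\mu(a)$.

\paragraph{A change lowers $\Psi$.}
Let $d=p'+\theta-\tilde p$, so that $\E_\mu d=\theta$. Then $\tau_t=\frac12\E_\mu|d-\theta|\le\E_\mu|d|$. Moreover, $d>0$ only where $\tilde p=2$, and $d<0$ only where $\tilde p=\frac12$. By convexity and $\E_\mu\tilde p=1$,
\[
\Psi(p')-\Psi(\tilde p)\ge2\,\E_\mu[(\tilde p-1)(d-\theta)]=2\,\E_\mu[(\tilde p-1)d]\ge\E_\mu|d|\ge\tau_t .
\]
Since $\psi$ is $2$-Lipschitz, \eqref{eq:cond} now gives $\Psi(p_{t+1})\le\Psi(p')-\tau_t/2$.

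\paragraph{Summing over rounds.}
Let $\chi_t$ indicate that round $t$ is active. The process $\chi_t\Psi(p_t)$ starts at $0$ and is nonnegative. By the two bounds above, its expected increment is at most $\E[\chi_t(324I_\mu(a_t)-\tau_t/2)]$. So the probability $\varphi$ of freezing by the end of round $T$ satisfies
\begin{equation}\label{eq:freeze}
\varphi=\pi\,\E\sum_t\chi_t\tau_t\le648\,\pi\,\E\sum_t\chi_tI_\mu(a_t).
\end{equation}

\subsection{The Regret}
Let $u_t$ be a fixed minimizer of $f^{M_t}$. The regret against $u$ is nonnegative in every round. In an active round, $p_t\ge\frac13$, so its conditional mean is at least $g_\mu(a_t)/3$. By~\eqref{eq:witness} and~\eqref{eq:freeze}, the expected regret against $u$ is at least
\[
\frac13\,\E\sum_t\chi_t\big(\Delta+\gamma I_\mu(a_t)\big)\ge\frac13\Big((1-\varphi)T\Delta+\varphi\,\frac{\gamma}{648\pi}\Big)\ge\frac13\min\Big\{T\Delta,\frac{\gamma P}{1296\ln T}\Big\}.
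\]
The event $P(u)>P$ requires more than $P/2$ proposed changes without freezing. Its probability is at most $e^{-\pi P/2}=1/T$. On that event, replace $u$ by a constant comparator, which loses at most $2T$. This costs at most $2$ in expectation. Letting $\Delta\uparrow\dec_\gamma$ completes the proof. \qed

\section{Necessity of the Foresight Value (Proposition~\ref{prop:val})}\label{app:val}

Let $\nu=T/S$. Consider the game with foresight over $S$ stages, in which each chosen or selected point is repeated $\nu$ times before $\Gamma$ is evaluated. By backward induction, this coarse game has a value $U$, and both sides have strategies that come arbitrarily close to it.

\paragraph{The coarse value is nearly as large.}
From a coarse planner we build a planner for $T$ rounds, by Blackwell's argument. Let $\tilde z_i$ be the average of our choices in block $i$. After the block, we show the Minkowski average of its menus to the coarse planner, which answers $\bar z_i$. Put $D_i=\sum_{i'\le i}(\tilde z_{i'}-\bar z_{i'})$.

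Throughout block $i$, we choose the point of each menu that minimizes $D_{i-1}\cdot z$. Then $D_{i-1}\cdot(\tilde z_i-\bar z_i)\le0$, so $\|D_i\|_2^2\le mi$. Our trajectory is therefore within $\nu\sqrt{mS}+\nu$ of the coarse planner's. The trajectory of any selection is within $\nu$ of that of its block averages, which form a coarse selection. Hence
\[
\Val_T(\Gamma)\le U+\nu\sqrt{mS}+2\nu .
\]

\paragraph{A bandit adversary can play the coarse game.}
Take a coarse adversary that guarantees $U-\nu$. Divide $[0,1]^m$ into $N^m$ cubes of side $1/N$. In block $i$, give the arms constant outcomes in that adversary's menu. Include one point from every cube that meets the menu, and assign $z^0$ to the known action if there is one.

The learner's average outcome over the block lies in the menu. We pass it to the coarse adversary as the planner's answer. The learner's trajectory is within $\nu$ of the resulting coarse trajectory. The coarse adversary's final selection is within $T/N$ of $V(u)$ for an arm sequence $u$ that is constant on blocks, so $P(u)\le2S$. Thus
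\[
\Gamma(W,V(u))\ge U-2\nu-T/N\ge\Val_T(\Gamma)-T\big(\sqrt{m/S}+4/S+1/N\big).
\]
Since $4/S\le4\sqrt{m/S}$, the claim follows. \qed

\end{document}
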